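\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator*{\med}{med}

\title{$k$-Center under Weak and Strong Distance Oracles\\ by One Farthest-First Traversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{weak--strong distance oracle} model, a free weak oracle reports distances that are corrupted with probability $\delta<1/2$, and a costly strong oracle reveals the exact distances among the points submitted to it. The main theorem of Friggstad, Jamshidian and Vakilian (2026) is a $(6+\eps)$-approximation for $k$-center, including the assignment, with $O(k\log n\log\log n)$ strong queries on metrics of polynomial aspect ratio.

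We give a simpler algorithm and proof. All queries are made by one farthest-first traversal that never guesses the optimal radius. The result is a $6$-approximation with $O(k\log n)$ strong queries on every metric. It holds against an adaptive adversary who knows the metric and learns whether a pair is corruptible when that pair is first queried.

The original theorem is stated for an adversary who sees all corruptible pairs in advance. We do not prove that version, because it is false: against such an adversary, for every constant $\alpha$ there is a constant $k$ for which any $\alpha$-approximation needs $n^{\Omega(1)}$ strong queries.
\end{abstract}

\section{Introduction}

When distances come from a learned similarity model, obtaining them can cost more than clustering the data. A common remedy is to pair the accurate model with a cheap one that sometimes fails. The question is then how rarely the accurate model can be consulted.

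The weak--strong distance oracle model of Bateni, Dharangutte, Jayaram and Wang~\cite{BDJW} makes this question precise. Each pair of points of an unknown $n$-point metric $(X,d)$ is \emph{marked} independently with probability $\delta<1/2$. The weak oracle is truthful on unmarked pairs, and an adversary answers for it on marked pairs. Exact distances are guaranteed only between points that have been strong-queried, and only strong queries are charged.

For $k$-center, Bateni et al.\ obtained the factor $14+\eps$ with $O(k\log^2n\log\log n)$ strong queries. Pradhan, Bhattacharya and Jaiswal~\cite{PBJ} lowered the factor to $6+\eps$ in a variant where a strong query reveals one distance. Friggstad, Jamshidian and Vakilian~\cite{FJV} reached $6+\eps$ with $O(k\log n\log\log n)$ point queries, and theirs is the simplest proof we know of. All three papers build a test for a guessed radius and repeat it, with new strong queries, inside a binary search.

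Our starting point is that the choice of queries need not depend on the radius. As in the algorithm of Gonzalez~\cite{Gon}, we always query the point that currently looks worst served.

\subsection{Our results}

Write $\opt$ for the optimal $k$-center radius. Call the adversary \emph{online} if it learns the mark of a pair when that pair is first weak-queried, and \emph{clairvoyant} if it sees all marks at the outset. Both kinds know the metric and the algorithm. We prove the following in Section~\ref{sec:main}.

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1/2)$. There is a deterministic polynomial-time algorithm that always makes $O(k\log n)$ strong point queries and has the following guarantee. For every metric and every online adversary, with probability at least $1-1/n$ it returns a partition $X_1,\dots,X_m$ of $X$, with $m\le k$, and representatives $\rho_1,\dots,\rho_m$ such that
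\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=1pt]
\item the representatives have been strong-queried, so their mutual distances are known; and
\item $d(x,\rho_i)\le6\,\opt$ for all $i$ and all $x\in X_i$.
\end{enumerate}
\end{theorem}

This conclusion contains that of \cite[Theorem~1]{FJV}. It removes the $\eps$, the factor $\log\log n$, the bound on the aspect ratio, and the need to know a distance scale.

One hypothesis differs: the adversary defined in \cite[Section~2]{FJV} is clairvoyant. The proof there establishes concentration for a \emph{fixed} witness set (Lemma~6) and applies it to the sets built by the algorithm (Theorem~9 and Lemmas~10 and~12). This step can be justified when the false values are fixed before the marks are drawn. A clairvoyant adversary, however, can use early answers to select witnesses whose pairs with a later point are all marked. In Section~\ref{sec:lb} we show that no algorithm avoids the problem.

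\begin{theorem}\label{thm:lb}
Fix $\delta\in(0,1/2)$, $\alpha\ge1$ and an integer $k>2\alpha\lceil4/\delta\rceil+2$. Consider any randomized algorithm that makes $o(n^{1/(k-1)})$ strong point queries, with unlimited time and weak queries. There are an $n$-point metric of aspect ratio at most $k$ and a clairvoyant adversary on which it outputs an $\alpha$-approximate set of centers with probability $o(1)$.
\end{theorem}

Taking $\alpha=7$ shows that \cite[Theorem~1]{FJV} is false for clairvoyant adversaries, and taking $\alpha=15$ does the same for \cite[Theorem~1]{BDJW}. Every correct proof must therefore restrict the adversary. The proof of Theorem~\ref{thm:main} does not use Theorem~\ref{thm:lb}.

\subsection{Technical overview}

\paragraph{One traversal for all radii.}
When a point $s$ is queried, its witnesses are $L=\Theta(\log n)$ queried points in the smallest possible ball around it, say of radius $r$. We estimate the distance from $x$ to $s$ by the \emph{maximum} of $r$ and half the median weak distance from $x$ to the witnesses. This estimate lies between $d(x,s)/3$ and $\max\{r,d(x,s)\}$.

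Run farthest-first on these estimates. While some point looks farther than $\lambda$, the traversal never returns to within $\lambda$ of a point with $r\le\lambda$. This one fact is used twice. For $\lambda=2\,\opt$, it allows at most $L$ visits to each optimal cluster, which bounds the queries. It also shows that a greedy net built in \emph{reverse} order keeps every point with $r\le\lambda$, and those are the points to which unqueried points can be assigned.

Compared with \cite{FJV}, we maintain no clusters while querying. The two routing rules, the full and partial states, the witness invariant, the feasibility test and the binary search all disappear. The radius is read off at the end from numbers already in hand.

\paragraph{The lower bound.}
We place rapidly shrinking clusters along a path and add an outlier $z$. Any point that would report its distance to $z$ truthfully is disguised as a member of the preceding, much larger cluster. This makes $z$ look like an ordinary member of the last cluster, and the disguised points are too rare to be found.

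\subsection{Related work}

\paragraph{The weak--strong oracle model.}
Medians over nearby witnesses, and distance proxies that minimize over witness balls, are due to Bateni et al.~\cite[Lemma~6 and Definition~4]{BDJW}. The closest precursor of our traversal is the $k$-means algorithm of Pradhan et al.~\cite[Section~2]{PBJ}. It samples $O(k\log n)$ points adaptively, without guessing the optimum, using the median \emph{plus} the radius of the smallest ball with $\Theta(\log n)$ queried points. What we add is the maximum in place of the sum, and the reverse scan that it makes possible.

In a second paper, Friggstad et al.~\cite{FJV2} also use nearest neighbors as witnesses. They observe that concentration for a fixed set is insufficient, and they add a repair phase to obtain a constant factor for minimum sum of radii against a clairvoyant adversary. For $k$-center this gives a factor $O(k)$, which is consistent with Theorem~\ref{thm:lb}. Their $\Omega(k\log n)$ lower bound also hides outliers. Using corruptions to make two close distributions identical is a standard device in robust statistics~\cite{CGR}.

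\paragraph{Greedy algorithms for $k$-center.}
Trying every distance as the threshold of a greedy net is the method of Hochbaum and Shmoys~\cite{HS}. Running farthest-first beyond $k$ steps is a known way to build coresets~\cite{CPP}. Addanki, Galhotra and Saha~\cite{AGS} combine farthest-first with logarithmic-size cores under noisy comparisons, assuming large optimal clusters.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the model, Section~\ref{sec:main} contains the whole proof of Theorem~\ref{thm:main}, and Section~\ref{sec:lb} proves Theorem~\ref{thm:lb}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{The model.}
Let $(X,d)$ be a metric on $n\ge2$ points, and let $B(s,r)=\{x\in X:d(s,x)\le r\}$. Each unordered pair is marked independently with probability $\delta$.
\begin{itemize}[leftmargin=*,itemsep=3pt]
\item \textbf{Weak oracle.} A query on $\{x,y\}$ returns a value $\wt d(x,y)$, the same one every time. It equals $d(x,y)$ if the pair is unmarked, and is chosen by the adversary otherwise. An online adversary chooses it at the first query on the pair, using the metric, the algorithm, the execution so far and the marks of the pairs queried so far. This includes any adversary who fixes false values before the marks are drawn. A clairvoyant adversary may also use all other marks.
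\item \textbf{Strong point oracle.} A query on $x$ reveals exactly the distances from $x$ to the previously strong-queried points.
\end{itemize}

\paragraph{The objective.}
Let $\opt=\min_{C\subseteq X,\,|C|\le k}\max_{x\in X}d(x,C)$. An optimal solution partitions $X$ into at most $k$ \emph{optimal clusters}, each of diameter at most $2\,\opt$.

We use Hoeffding's inequality~\cite{Hoe} in the form $\Pr[\mathrm{Bin}(L,\delta)\ge L/2]\le e^{-2(1/2-\delta)^2L}$.

\section{Main result: a sketch from one traversal}\label{sec:main}

Let $L$ be the least odd integer with $L\ge2\ln n/(1/2-\delta)^2$, and let $T=\min\{n,kL\}$.

\subsection{The procedure}

Algorithm~\ref{alg} makes all of our queries, of which exactly $T$ are strong. We write $S_t=\{s_1,\dots,s_t\}$. An empty minimum is $\infty$, and ties are broken by a fixed order. In the rounds $t<L$ there are too few witnesses, so we skip the last three lines and set $r_t=e_t(x)=\infty$.

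\begin{algorithm}[ht]
\caption{Farthest-first traversal on estimated distances.}\label{alg}
\DontPrintSemicolon
\For{$t=1,\dots,T$}{
 strong-query a point $s_t\notin S_{t-1}$ that maximizes $\min_{i<t}e_i(s_t)$\;
 $r_t\gets$ the least $r$ with $|B(s_t,r)\cap S_t|\ge L$\;
 $W_t\gets$ the first $L$ points of $s_1,\dots,s_t$ that lie in $B(s_t,r_t)$\;
 $e_t(x)\gets\max\bigl\{r_t,\ \tfrac12\med_{y\in W_t}\wt d(x,y)\bigr\}$ for every $x\notin S_t$\;
}
\end{algorithm}

The estimated covering radius after round $t$ is
\[
R_t=\max_{x\notin S_t}\ \min_{i\le t}e_i(x),
\]
with $R_n=0$. The sequence $R_t$ is nonincreasing, and $s_{t+1}$ attains the maximum. If $T<n$, we also write $s_{T+1}$ for a point attaining $R_T$; it is not queried.

\subsection{The median test}

The next lemma is the only probabilistic step, and the only place where the adversary matters.

\begin{lemma}\label{lem:median}
Against an online adversary, with probability at least $1-1/n$,
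\begin{equation}\label{eq:est}
\tfrac13\,d(x,s_t)\ \le\ e_t(x)\ \le\ \max\{r_t,\,d(x,s_t)\}
\qquad\text{for all $t\le T$ and $x\notin S_t$.}
\end{equation}
\end{lemma}

\begin{proof}
Fix the adversary's coins, if it has any. Fix a point $x$ and one of the at most $n^2$ distinct balls $B$ of $(X,d)$. In each round $t$ with $s_t\in B$ and $x\notin S_t$, record the mark of $\{x,s_t\}$. Every weak query before round $t$ has an endpoint in $S_{t-1}$. We may therefore choose $s_t$ having exposed only the marks of pairs that meet $S_{t-1}$. These include the marks recorded earlier, but not the mark of $\{x,s_t\}$. So the recorded marks, padded with fresh coins at the end, are independent Bernoulli$(\delta)$ variables. By Hoeffding's inequality, a majority of the first $L$ are marked with probability at most $n^{-4}$. With probability at least $1-1/n$, this happens for no $(x,B)$.

For $t<L$ the claim is trivial. For $t\ge L$ and $x\notin S_t$, take $B=B(s_t,r_t)$. The first $L$ recorded pairs are exactly those between $x$ and $W_t$. Hence more than half of the values $\wt d(x,y)$, $y\in W_t$, are true distances, and these lie within $r_t$ of $d(x,s_t)$. So does the median $\mu$. Therefore $d(x,s_t)\le\mu+r_t\le3e_t(x)$, and $\mu/2\le(d(x,s_t)+r_t)/2\le\max\{r_t,d(x,s_t)\}$.
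\end{proof}

Assume \eqref{eq:est} for the rest of this section. Since $s_j$ attains $R_{j-1}$, we have
\begin{equation}\label{eq:key}
R_{j-1}\ \le\ e_i(s_j)\ \le\ \max\{r_i,\,d(s_i,s_j)\}\qquad\text{whenever }i<j.
\end{equation}

\begin{lemma}\label{lem:radius}
$R_T\le2\,\opt$.
\end{lemma}

\begin{proof}
This is clear if $T=n$. Otherwise some optimal cluster contains at least $L+1$ of the points $s_1,\dots,s_{kL+1}$. Let $s_i,s_j$ be the last two of these, with $i<j$. Both $r_i$ and $d(s_i,s_j)$ are at most $2\,\opt$, so \eqref{eq:key} gives $R_T\le R_{j-1}\le2\,\opt$.
\end{proof}

\subsection{Reading off the sketch}

Given $\lambda\ge R_T$, let $t$ be the first round with $R_t\le\lambda$. Scan $s_t,s_{t-1},\dots,s_1$ in this order, and keep a point if it is farther than $\lambda$ from all points kept so far. Call the resulting set $C_\lambda$.

\begin{lemma}\label{lem:sketch}
With no further queries, every point can be assigned to a point of $C_\lambda$ within distance $3\lambda$.
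\end{lemma}

\begin{proof}
Assign each point of $S_t$ to its nearest point of $C_\lambda$, which is within $\lambda$. Assign each $x\notin S_t$ to the first $s_i$ with $e_i(x)\le\lambda$. Such an $i\le t$ exists because $R_t\le\lambda$, and $d(x,s_i)\le3\lambda$ by \eqref{eq:est}. It remains to check that $s_i$ was kept. We have $r_i\le e_i(x)\le\lambda$. For $i<j\le t$ we also have $R_{j-1}>\lambda$, so \eqref{eq:key} forces $d(s_i,s_j)>\lambda$. Thus $s_i$ is farther than $\lambda$ from every point scanned before it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Lambda$ consist of $R_1,\dots,R_T$ and the distances within $S_T$. Find the least $\lambda\in\Lambda$ with $\lambda\ge R_T$ and $|C_\lambda|\le k$ by trying all values. Return $C_\lambda$ with the assignment of Lemma~\ref{lem:sketch}, aborting if a step is impossible. This takes polynomial time, and (i) holds because $C_\lambda\subseteq S_T$.

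By Lemma~\ref{lem:radius}, $C_{2\opt}$ is defined. It has at most one point in each optimal cluster, so $|C_{2\opt}|\le k$. Rounding $2\,\opt$ down to a member of $\Lambda$ changes no comparison in its construction. Hence the chosen $\lambda$ is at most $2\,\opt$, and Lemma~\ref{lem:sketch} gives (ii).
\end{proof}

\section{An $n^{\Omega(1)}$ lower bound against clairvoyant adversaries}\label{sec:lb}

This section proves Theorem~\ref{thm:lb}. Put $w=\lceil4/\delta\rceil$, $M=k-2>2\alpha w$ and $\gamma=n^{-1/(M+1)}$. Take $n$ large enough that $\gamma\le\delta^2/2$.

\subsection{The hard instance}

\paragraph{The metric.}
The following choices are independent of each other and of the marks. Pick an \emph{outlier} $z\in X$ uniformly. Give each $v\ne z$ a \emph{level} $h_v\in\{0,\dots,M\}$ with $\Pr[h_v=j]=c\gamma^j$, where the normalizing constant satisfies $c\ge1-\gamma\ge1/2$. For each pair, pick $Z_{uv}$ uniformly from $\{w+1,\dots,2w\}$. For distinct $u,v\ne z$, set
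\[
d(u,v)=\min\{M,\ |h_u-h_v|+Z_{uv}\},\qquad d(z,v)=M.
\]
This is a metric, because any $Z$ value is at most the sum of any two, and truncation at $M$ preserves the triangle inequality. Its aspect ratio is at most $k$, and its diameter $M$ may be told to the algorithm.

Taking $z$ and one point from each nonempty level shows that $\opt\le2w$. A solution without $z$ has cost $M>\alpha\,\opt$. So every $\alpha$-approximate set of centers contains $z$.

\paragraph{Apparent levels.}
After seeing the marks, the adversary sets $a_z=M$ and, for $v\neq z$,
\[
a_v=\begin{cases}h_v-1&\text{if $h_v\ge1$ and $\{z,v\}$ is unmarked,}\\ h_v&\text{otherwise.}\end{cases}
\]
Let $H$ be the set of points in the first case, which we call \emph{disguised}. For $v\ne z$ and $0\le j\le M$,
\begin{equation}\label{eq:rare}
p_j:=\Pr[v\in H\mid a_v=j]\ \le\ \frac{c\gamma^{j+1}}{\delta c\gamma^j}\ =\ \frac\gamma\delta\ \le\ \frac\delta2 .
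\end{equation}

\paragraph{The corrupted answers.}
For an integer $g\ge0$, let $\mu_g$ be the law of $\min\{M,g+Z\}$ with $Z$ uniform on $\{w+1,\dots,2w\}$. Define $\mu'_g$ in the same way with $Z$ uniform on $\{w,\dots,2w+1\}$. Writing $\mathbf 1_M$ for the point mass at $M$, let
\[
\nu_g=\tfrac\delta2\,\mathbf 1_M+\bigl(1-\tfrac\delta2\bigr)\mu'_g .
\]
The second range of $Z$ contains the first one shifted by $-1$, $0$ or $1$. Also, $w\ge4/\delta$ gives $(1-\delta)/w\le(1-\delta/2)/(w+2)$. Hence, pointwise,
\begin{equation}\label{eq:dom}
(1-\delta)\,\mu_{g'}\le\nu_g\qquad\text{whenever }|g-g'|\le1 .
\end{equation}
The adversary draws its answers on the marked pairs independently, from
\[
\frac{\nu_{|a_u-a_v|}-(1-\delta)\mu_{|h_u-h_v|}}{\delta}\quad\text{on $\{u,v\}\not\ni z$},
\qquad
\frac{\nu_{M-j}-p_j\mathbf 1_M}{1-p_j}\quad\text{on $\{z,v\}$ with $a_v=j$}.
\]
The first expression is a probability distribution by \eqref{eq:dom}, since $h_u-a_u$ and $h_v-a_v$ lie in $\{0,1\}$. The second is one by \eqref{eq:rare}.

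\subsection{What the oracles reveal}

Below, $a$ denotes all apparent levels, $\wt d$ denotes the full table of weak answers, and $V=\{v:a_v=M\}$.

\begin{lemma}\label{lem:hide}
Given $(a,\wt d)$, the outlier is uniform in $V$, and each point lies in $H$ with probability at most $2\gamma/\delta^2$.
\end{lemma}

\begin{proof}
Condition on $(z,a)$. The random pairs $(\mathbf 1[v\in H],\wt d(z,v))$ are independent over $v\ne z$. If $a_v=j\ge1$, then with probability $p_j$ the point $v$ is disguised and $\wt d(z,v)=M$; otherwise $\{z,v\}$ is marked. So $\wt d(z,v)$ has law $\nu_{M-j}$. This also holds for $j=0$, where $\nu_M=\mathbf 1_M$ and the answer is always $M$.

Now condition further on $H$, which determines the levels, and on the answers at $z$. The remaining answers are independent. Each is a true distance with probability $1-\delta$ and the adversary's sample otherwise, so $\wt d(u,v)$ has law $\nu_{|a_u-a_v|}$, whatever $H$ is.

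Thus, given $(z,a)$, the whole table has the product law $\bigotimes_{\{u,v\}}\nu_{|a_u-a_v|}$, which does not depend on $z$. Given $a$, the outlier is uniform in $V$ by symmetry, and so it stays uniform given $\wt d$.

Given $(z,a)$, the only answer that carries information about the event $v\in H$ is $\wt d(z,v)$. That event forces the value $M$, which has probability at least $\delta/2$. Bayes' rule and \eqref{eq:rare} give $\Pr[v\in H\mid z,a,\wt d]\le(\gamma/\delta)/(\delta/2)$. Average over $z$.
\end{proof}

Strong queries give no further help until one of them lands in $H\cup\{z\}$.

\begin{lemma}\label{lem:shadow}
There is a random table $D$ on all pairs that agrees with $d$ on $X\setminus(H\cup\{z\})$ and is independent of $(z,H)$ given $(a,\wt d)$.
\end{lemma}

\begin{proof}
Condition on $(z,H,a,\wt d)$. The distances between points $u,v\notin H\cup\{z\}$ are independent. Since $h_u=a_u$ and $h_v=a_v$, the conditional law of $d(u,v)$ is a fixed function $\kappa(|a_u-a_v|,\wt d(u,v))$. Here $\kappa(g,y)$ is defined for every $y$ in the support of $\nu_g$. Set $D=d$ on these pairs. On every other pair, draw $D(u,v)$ independently from $\kappa(|a_u-a_v|,\wt d(u,v))$. The conditional law of $D$ then depends only on $(a,\wt d)$.
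\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
At the cost of $k$ more queries, assume that the algorithm strong-queries its centers. It makes at most $q=o(1/\gamma)$ strong queries, and it succeeds only if it queries $z$.

Fix its coins and run it with weak answers $\wt d$ and strong answers taken from $D$, stopping if the answers become impossible. Let $Q$ be the set of at most $q$ points that this run strong-queries. If $Q$ misses $H\cup\{z\}$, the real run is identical and fails. Since $Q$ is determined by $(\wt d,D)$, Lemmas~\ref{lem:hide} and~\ref{lem:shadow} give
\[
\Pr[\text{success}]\ \le\ q\,\Bigl(\mathbb E\bigl[1/|V|\bigr]+\frac{2\gamma}{\delta^2}\Bigr).
\]
We have $|V|-1\sim\mathrm{Bin}(n-1,\pi)$ with $\pi=\delta c\gamma^M$, and $n\gamma^M=1/\gamma$. Therefore
\[
\mathbb E\bigl[1/|V|\bigr]=\frac{1-(1-\pi)^n}{n\pi}\le\frac{2\gamma}{\delta},
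\]
and the success probability is at most $3q\gamma/\delta^2=o(1)$.

The bound survives averaging over the algorithm's coins. Finally, $z$, the levels, the $Z_{uv}$ and the adversary's coins are independent of the marks, so some fixed choice of them satisfies the same bound. This choice is one metric and one deterministic clairvoyant adversary.
\end{proof}

An algorithm whose query bound holds only with high probability is covered too: stop it when it exceeds the bound.

\subsection*{Discussion}

Our algorithm is \emph{row-local} in the sense of \cite{FJV}: unqueried points with the same weak distances to $S_T$ receive the same representative. For such algorithms, \cite[Theorem~4]{FJV} gives a lower bound of $\Omega(k\log n)$ strong queries when $k\le n^{1-\Omega(1)}$ is even and divides $n$. Its adversary is online, so Theorem~\ref{thm:main} is optimal for this class up to a constant factor.

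If each exact distance is charged separately, the traversal costs $\binom T2=O(k^2\log^2n)$ queries, which is more than the $O(k^2\log n\log\log n)$ of \cite[Remark~5]{FJV}. We do not know whether $O(k^2\log n)$ suffice, or whether polynomial time and $O(k\log n)$ point queries allow a factor below $6$.

\begin{thebibliography}{99}
\small
\bibitem{AGS} R.~Addanki, S.~Galhotra and B.~Saha. How to design robust algorithms using noisy comparison oracle. arXiv:2105.05782, 2021.

\bibitem{BDJW} M.~Bateni, P.~Dharangutte, R.~Jayaram and C.~Wang. Metric clustering and MST with strong and weak distance oracles. \emph{COLT}, PMLR 247:498--550, 2024. Numbering follows arXiv:2310.15863.

\bibitem{CPP} M.~Ceccarello, A.~Pietracaprina and G.~Pucci. Solving $k$-center clustering (with outliers) in MapReduce and streaming, almost as accurately as sequentially. \emph{Proc.\ VLDB Endowment}, 2019. arXiv:1802.09205.

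\bibitem{CGR} M.~Chen, C.~Gao and Z.~Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Annals of Statistics} 46:1932--1960, 2018.

\bibitem{FJV} Z.~Friggstad, M.~Jamshidian and A.~Vakilian. $k$-Center under weak and strong distance oracles with an application to minimum sum of radii clustering. arXiv:2611.00461, 2026.

\bibitem{FJV2} Z.~Friggstad, M.~Jamshidian and A.~Vakilian. Minimum sum-of-radii clustering with strong and weak oracles. arXiv:2611.20359, 2026.

\bibitem{Gon} T.~F.~Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoretical Computer Science} 38:293--306, 1985.

\bibitem{HS} D.~S.~Hochbaum and D.~B.~Shmoys. A unified approach to approximation algorithms for bottleneck problems. \emph{Journal of the ACM} 33:533--550, 1986.

\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58:13--30, 1963.

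\bibitem{PBJ} P.~Pradhan, A.~Bhattacharya and R.~Jaiswal. Improved algorithms for clustering with noisy distance oracles. \emph{AISTATS}, PMLR 300:1261--1269, 2026. arXiv:2602.18389.
\end{thebibliography}

\end{document}
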